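\documentclass[10pt]{article}
\usepackage{amsfonts,amsmath,amsthm}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\def\P{\mathbb{P}}
\def\Q{\mathbb{Q}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\eps{\varepsilon}
\def\Var{\operatorname{Var}}

\title{Bond ladders and small transaction costs\\ in one-factor Gaussian bond markets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
\noindent An investor with constant relative risk aversion trades a bank account and a continuum of bonds, and pays a proportional spread of order $\eps$ on each bond trade. The market is a one-factor Gaussian Heath--Jarrow--Morton model with a deterministic market price of risk. We assume that the frictionless optimum is attained by continually rolling over a bond of interior maturity, and find the welfare loss to leading order, with explicit constants. It is not of the classical order $\eps^{2/3}$. Without short sales it is of order $\eps^{10/11}$, and every asymptotically optimal portfolio is a bond ladder: in the limit, wealth is spread uniformly over a window of maturities whose length is of order $\eps^{1/11}$. With short sales the loss is of order $\eps\log\log(1/\eps)$.
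\end{abstract}

\section{Introduction}

The aim of this paper is to find how a portfolio of a continuum of bonds should be managed when each trade costs a small proportional spread, and how much the investor loses to that spread.

\medskip\noindent The question comes from the investment problem of Andersson \cite{A}, which builds on \cite{AD}. There the weights of a bond portfolio form a probability measure $q_t$ on the times to maturity, which is treated as a relaxed control. Transfers between this portfolio and a stock are costly and form a singular control, but changing $q_t$ is free. In the Ho--Lee and Hull--White examples of \cite{A}, the weights enter only through the mean volatility $\int v(u)q_t(du)$. The maximum principle therefore cannot distinguish a single bond from a barbell or a ladder with the same mean. Yet these portfolios need very different amounts of trading. Bonds age, and keeping $q_t$ equal to a fixed point mass takes infinite turnover. We therefore charge the costs on the bonds themselves, and leave out the stock and consumption. The measure becomes the state of an infinite-dimensional singular control problem, and the costs determine its shape.

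\medskip\noindent We prove two theorems. Both concern power or logarithmic utility of terminal wealth in a one-factor Gaussian model, with smooth increasing bond volatility and a deterministic market price of risk. The bank account is traded for free. The tradable bonds have volatilities in $[v_0,v_1]$, and we assume that the frictionless optimal volatility $v_t^*$ lies in $(v_0,v_1)$. We also assume that the bond with volatility $v_t^*$ drifts away from this target at a speed $s_t\neq0$. The half-spread of that bond is $\eps k_t^*$.

Theorem \ref{ladder} treats long-only portfolios, whose weights are probability measures as in \cite{A}. The smallest relative loss of certainty equivalent satisfies
\[
\Lambda^+(\eps)\sim 11\,\eps^{10/11}\int_0^T\mu_t\,dt,
\]
with $\mu_t$ given by (\ref{mu}). Moreover, the rescaled weights of \emph{every} asymptotically optimal strategy converge to a uniform distribution. Thus the bond ladder, a standard rule of practitioners, is forced by optimality. Theorem \ref{short} shows that if short sales are allowed, then
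\[
\Lambda(\eps)\sim\eps\log_2\log(1/\eps)\int_0^T\frac{k_t^*\,|s_t|}{\sqrt{(v_1-v_t^*)(v_t^*-v_0)}}\,dt .
\]
So a ban on short sales, which costs nothing in the frictionless market, changes the order of the loss.

\medskip\noindent The rates can be explained as follows. A ladder of width $h$ has turnover of order $1/h$, and its risk exposure fluctuates with volatility $h^2$. With that turnover the exposure can be kept within $h^5$ of its target. The loss is then of order $\eps/h+h^{10}$, which is smallest for $h=\eps^{1/11}$. The constant is more delicate, because the trades that roll the ladder can be timed to serve as hedging trades too. Signed weights can cancel $D$ central moments of the volatility, and each further moment roughly squares the hedging error. Hence $D\approx\log_2\log(1/\eps)$ moments are needed. The turnover needed to maintain them grows linearly in $D$, with the constant of Bernstein's inequality for polynomials.

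\medskip\noindent For a stock and a bank account the loss is of order $\eps^{2/3}$ \cite{SS,JS,Ro}. This law has been extended to general utilities and several assets \cite{ST,PST}, formally to general It\^o models \cite{KM}, and to tracking problems \cite{CRT}. The closest earlier work is that of Goodman and Ostrov \cite{GO}. They show by a formal three-scale expansion that a redundant option reduces the loss, and the idea of using redundant assets to calm the exposure is theirs. Ageing assets, a continuum of assets and the sign constraint are what produce the rates above. Frictionless bond portfolios are studied in \cite{ET}, and arbitrage theory for a continuum of assets with transaction costs in \cite{BLT}. Ladders are found to be nearly optimal in a different, equilibrium setting in \cite{JKS}, and \cite{RIJ} treats bond portfolios with costs numerically. To our knowledge, neither of the two rates has appeared before. We borrow the quartic test function of the classical theory \cite{JS,ST} and the interpolation formula of M.~Riesz and Boas \cite{Bo}.

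\medskip\noindent Section \ref{formulation} sets up the problem and Section \ref{prelim} collects the estimates common to both theorems. Section \ref{long} treats long-only portfolios and Section \ref{signed} portfolios with short sales. Section \ref{example} specializes the results to the Ho--Lee and Hull--White models.

\section{Formulation of the problem}\label{formulation}

Fix $T>0$ and a one-dimensional Brownian motion $B$ on $(\Omega,\mathcal F,\P)$, with its augmented filtration. The bank account grows at the short rate $r_t$. The zero-coupon bond maturing at date $m$ has price dynamics
\[
dS_t(m)=S_t(m)\big(r_t\,dt+v(m-t)(dB_t+\Theta_t\,dt)\big).
\]
The initial curve is continuous and deterministic, and $r_t+\int_0^tv'(t-t')dB_{t'}$ is deterministic, as usual in Gaussian models. Our sign for $B$ is opposite to that of \cite{A}.

A bond may be held and traded while $m-t\in U=[u_0,u_1]$, where $0<u_0<u_1$. We label it by its current volatility $x=v(m-t)\in J=[v_0,v_1]=v(U)$, and we label the bank account by $x=0$. The label of a bond decreases at speed $b(x)=v'(v^{-1}(x))$. Trading the bond costs the fraction $\eps k(x)$ of the amount traded. For the bank account we put $b(0)=k(0)=0$.

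\medskip\noindent The investor starts with unit wealth in the bank account. Her utility is $f_\gamma(X)=(X^{1-\gamma}-1)/(1-\gamma)$, where $\gamma>0$ and $f_1=\log$. Without costs, the optimal wealth solves $dX^*_t=X^*_t(r_tdt+v_t^*(dB_t+\Theta_tdt))$, $X^*_0=1$, where
\[
v_t^*=\Theta_t/\gamma+(1-1/\gamma)\,v(T-t).
\]
Indeed, this choice makes $(X_T^*)^{-\gamma}$ proportional to the state price density. Put
\[
z=x-v_t^*,\qquad k_t^*=k(v_t^*),\qquad s_t=\dot v_t^*+b(v_t^*).
\]
Along a fixed asset $\dot z=-b(x)-\dot v_t^*$, which for a bond is $-s_t+O(|z|)$. The following assumptions are in force throughout.
\begin{itemize}
\item[(A.1)] $v\in C^\infty([0,\infty))$, $v(0)=0$ and $v'>0$. The function $\Theta\in C^2([0,T])$ is deterministic, and $k$ is positive and Lipschitz on $J$.
\item[(A.2)] $v_0<v_t^*<v_1$ for all $t\in[0,T]$.
\item[(A.3)] $s_t\ne0$ for all $t\in[0,T]$.
\end{itemize}

\noindent We use $X^*$ as num\'eraire. Let $d\Q/d\P$ be proportional to $(X_T^*)^{1-\gamma}$. Then $W=B+\int(\Theta-v^*)dt$ is a $\Q$-Brownian motion, and the relative price $Z=S/X^*$ of each asset satisfies $dZ=zZ\,dW$. From now on $\E$ denotes expectation under $\Q$. We write $\nu(f)=\int f\,d\nu$, $\|\nu\|=|\nu|(1)$, and $\Var A$ for the total variation of a process $A$ on $[0,T]$.

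\begin{definition}
A \emph{plan} is an adapted right-continuous process $\xi_t$ of signed measures on the set of assets, giving the number of units held, whose increments $d\xi$ form a finite signed measure in time and assets. It holds one unit of the bank account before time $0$ and no bonds at time $T$. It holds and trades bonds only while $m-t\in U$. Its \emph{holdings} $\nu_t=Z_t\xi_t$ and \emph{trades} $d\eta=Z_t\,d\xi$ are regarded as measures in $x\in\{0\}\cup J$. Its wealth, moments, turnover and cash injection are
\[
R_t=\nu_t(1),\quad Y_j=\nu_t(z^j),\quad N_t=\int_{[0,t]}|d\eta|(k),\quad I_t=\int_{[0,t]}d\eta(1).
\]
A \emph{strategy} is a plan with $I=-\eps N$ and $R\ge0$. It is \emph{long-only} if $\nu\ge0$.
\end{definition}

\noindent A strategy has wealth $RX^*$. Its \emph{loss} is $\ell=-\E f_\gamma(R_T)$. The ratio of its certainty equivalent to that of $X_T^*$ is $f_\gamma^{-1}(-\ell)=1-\ell+O(\ell^2)$. We denote by $\Lambda(\eps)$ the infimum of $\ell$ over all strategies, and by $\Lambda^+(\eps)$ the infimum over long-only strategies.

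If $f(t,x)$ is $C^1$, possibly with Lipschitz dependence on time-dependent parameters, every plan satisfies
\begin{equation}\label{state}
d\nu_t(f)=\nu_t(zf)\,dW_t+\nu_t(\partial_tf-b\,\partial_xf)\,dt+d\eta(f).
\end{equation}
For finitely many maturities this is the product rule. The general case follows by rounding maturities to a grid, since $Z$ is jointly continuous. In particular,
\begin{equation}\label{moments}
dY_j=Y_{j+1}\,dW+\nu(jz^{j-1}\dot z)\,dt+d\eta(z^j).
\end{equation}
For a strategy, the trades in the bank account are also controlled by the turnover: $\|d\eta\|\le C\,dN$.

The constants $c,C>0$ may change from line to line. They do not depend on $\eps$ or on the strategy. Unless stated otherwise, $O(\cdot)$ and $o(\cdot)$ are uniform in time and on $\Omega$ as $\eps\to0$.

\section{Preliminary results}\label{prelim}

The first lemma is the starting point of both lower bounds.

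\begin{lem}\label{apriori}
Consider a strategy with $\ell\le\sqrt\eps$, where $\eps$ is small, and let $\tau=\inf\{t:|R_t-1|\ge\eps^{1/8}\}\wedge T$. Then
\begin{gather}
\eps\E N_T\le\ell,\qquad \E\sup_t\|\nu_t\|\le C(1+\ell/\eps),\qquad \Q(\tau<T)\le C\eps^{1/8},\label{ap1}\\
\E\Big[\eps N_T+\frac\gamma2\int_0^\tau Y_1^2\,dt\Big]\le(1+C\eps^{1/8})\,\ell.\label{ap2}
\end{gather}
\end{lem}
\begin{proof}
Since $dR=Y_1dW-\eps\,dN$, the process $R+\eps N$ is a nonnegative local martingale. With the convex function $g(R)=R-1-f_\gamma(R)\ge0$, this gives
\begin{equation}\label{ap3}
\ell\ge\eps\E N_T+\E g(R_T).
\end{equation}
Let $V=R+|\nu|(J)$, so that $\|\nu\|\le2V$. The product rule for $\xi$ and $|\xi|$ gives $dV=\zeta V\,dW+dA$ with $|\zeta|\le C$ and $dA\le C\,dN$. If $\mathcal E$ is the stochastic exponential of $\int\zeta\,dW$, then
\[
V_t\le\mathcal E_t+C\int_{[0,t]}(\mathcal E_t/\mathcal E_{t'})\,dN_{t'} .
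\]
The conditional expectation of $\sup_{t\ge t'}\mathcal E_t/\mathcal E_{t'}$ at time $t'$ is bounded. Hence $\E\sup V\le C(1+\E N_T)$. In particular, stochastic integrals with integrand $O(\|\nu\|)$ are martingales.

As $g(R)\ge c\min(|R-1|,|R-1|^2)$, we have $\E|R_T-1|\le C\sqrt\ell$. Doob's inequality for $R+\eps N-1$ and Markov's inequality for $\eps N_T$ give the last bound in (\ref{ap1}).

Finally, let $\tilde g\le g$ be the $C^1$ convex function that equals $g$ on $\{|R-1|\le\eps^{1/8}\}$ and is affine on either side. Then $|\tilde g'|\le C\eps^{1/8}$, and It\^o's formula gives
\[
\E\tilde g(R_T)\ge(1-C\eps^{1/8})\frac\gamma2\E\int_0^\tau Y_1^2dt-C\eps^{1/8}\eps\E N_T .
\]
Together with (\ref{ap3}) this is (\ref{ap2}).
\end{proof}

\noindent For the upper bounds we need pathwise estimates. For a random variable $A$ and a number $\alpha>0$, write $A\preceq\alpha$ if
\[
A\le\alpha+\int_0^T\zeta\,dW\quad\text{for some progressive $\zeta$ with }|\zeta|\le\alpha .
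\]
Such bounds can be added and multiplied by positive constants. Suppose that $dY=H\,dW+dA^0-dA$, where $A^0$ is continuous and $A$ is the Skorokhod regulator that keeps $Y$ in $[-\delta,\delta]$. It\^o's formula for $Y^2/(2\delta)$ shows that
\begin{equation}\label{reflect}
|H|\le\bar H,\quad \Var A^0\preceq\alpha\quad\Longrightarrow\quad\Var A\preceq\alpha+C(\delta+\bar H^2/\delta).
\end{equation}

\begin{lem}\label{block}
Let $0<\delta\le1$ and let $\bar W=W-L$ be $W$ reflected in $[-\delta,\delta]$, so that $\Var L\preceq C/\delta$. Let $\kappa_t$ be an adapted process of measures on the tradable assets. Suppose that, with bonds indexed by maturity date, $\kappa$ is continuous and of finite variation, with increments $d\kappa$ carried by the tradable assets. Then $\nu=e^{z\bar W}\kappa$ gives the holdings on $[0,T)$ of a plan, whose trades on $(0,T)$ are
\begin{equation}\label{blocktrades}
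d\eta=e^{z\bar W}\Big(d\kappa+\big((\dot z\bar W+z^2/2)\,dt-z\,dL\big)\kappa\Big).
\end{equation}
\end{lem}
\begin{proof}
For each asset, $d\log(e^{z\bar W}/Z)=(\dot z\bar W+z^2/2)dt-z\,dL$.
\end{proof}

\noindent When $\kappa_t$ is given as a measure in $x$, the increments at fixed maturity date are $d\kappa=d_t\kappa_t-\partial_x(b\kappa_t)\,dt$.

The next lemma allows us to ignore the self-financing condition.

\begin{lem}\label{normalize}
Suppose that for each $\eps$ we have a plan whose trades are continuous in time, except at a bounded number of deterministic dates which are not counted in $N$ and $I$. Suppose that $\|\nu\|\le C$ and $R=1+o(1)$. Suppose also that, for numbers $\lambda\to0$ with $\eps=o(\lambda)$,
\[
Y_1^2\le C\lambda,\qquad \eps\Var I\preceq o(\lambda),\qquad \eps N_T+\frac\gamma2\int_0^TY_1^2dt\preceq\lambda .
\]
Then there are strategies with the same weights $\nu_t/R_t$ and with $\ell\le(1+o(1))\lambda$.
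\end{lem}
\begin{proof}
Multiply the holdings by a positive process $\varrho$ of finite variation. Between the exceptional dates the result is self-financing if
\[
dI+R\,d\log\varrho=-\eps\,|d\eta+\nu\,d\log\varrho|(k).
\]
In terms of densities with respect to the variation of $\eta$, this is a scalar equation, solvable by contraction for small $\eps$. The solution satisfies $|d\log\varrho|\le C(|dI|+\eps\,dN)$. At an exceptional date, the self-financing move to the new weights multiplies wealth by $1-O(\eps)$. With $y=Y_1/R$, the new wealth $\tilde R$ therefore satisfies
\begin{align*}
\log\tilde R_T&\ge\int_0^T y\,dW-\frac12\int_0^T y^2dt-(1+o(1))\eps N_T-C\eps\Var I-C\eps\\
&\ge\int_0^T(y-\zeta)\,dW-\frac{1-\gamma}2\int_0^T y^2dt-(1+o(1))\lambda
\end{align*}
for some $|\zeta|\le C\lambda$. We may replace $y^2$ by $(y-\zeta)^2$, at a cost $O(\lambda^{3/2})$. The exponential of the two integrals then has certainty equivalent $1$ under $\Q$, which proves the claim.
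\end{proof}

\section{Long-only portfolios}\label{long}

Put $h=\eps^{1/11}$. Let $\bar p=\min_{x\in J}k(x)/x$, the lowest cost of a unit of exposure, and define
\begin{equation}\label{mu}
p_t=\min\Big\{\frac{k_t^*}{5v_t^*},\,\bar p\Big\},\qquad
\mu_t=\bigg(\frac{\gamma\,s_t^8\,p_t^2\,(k_t^*-p_tv_t^*)^8}{8^8\,6^5}\bigg)^{1/11}.
\end{equation}
Define $w_t$ and $a_t$ by the first two of the identities
\begin{equation}\label{ident}
\frac{(k^*-pv^*)|s|}{w}=8\mu,\qquad\frac{\gamma a^2}6=\mu,\qquad\frac{p\,w^4}{18a}=2\mu .
\end{equation}
The third then follows from (\ref{mu}). These functions are Lipschitz in $t$ and bounded away from zero. The ladder will occupy $|z|\le wh$, and the exposure error will be kept in $|Y_1|\le ah^5$, up to lower order terms. We write
\[
y=z/(w_th).
\]

\subsection{A variational inequality}

Let $F$ be the even function with $F(0)=0$ and $F''(y)=\frac32(1-y^2)_+$. Then $|F'|\le1$, and $F(y)-yF'(y)$ is bounded. Choose an odd function $\psi\in C_c^1(\R)$ with $\psi=F'$ on $[-1,1]$ such that, for $|y|>1$,
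\[
|\psi(y)|<1\quad\text{and}\quad\chi(y):=\psi'(y)-\tfrac32(1-y^2)>0 .
\]
It suffices to let $\psi$ decrease slowly to zero on $(1,\infty)$. Note that $\chi=0$ on $[-1,1]$.

\begin{lem}\label{lower}
Every long-only strategy with $\ell\le\sqrt\eps$ satisfies
\begin{multline*}
(1+o(1))\frac{\ell}{h^{10}}\ge11\int_0^T\mu_t\,dt-o(1)+c\,\E\int_0^\tau\nu_t(\chi(y))\,dt\\
+c\,h\,\E\int_{[0,\tau]}|d\eta|\big((1-|\psi(y)|)1_{\{|y|\le3\}}\big).
\end{multline*}
\end{lem}
\begin{proof}
Let $\varphi$ be smooth and positive on $[0,\infty)$, with $\varphi(g)=g^{2/3}$ for $g\ge1/4$. Put
\[
g=\frac{3Y_2}{w^2h^2}=3\nu(y^2),\qquad\Delta=ah^5\varphi(g),\qquad\bar Y=\frac{Y_1}\Delta,
\]
and
\[
\Psi=p\,\Delta F(\bar Y)-\operatorname{sgn}(s)\,(k^*-pv^*)\,\nu(\psi(y)).
\]
We work on $[0,\tau]$. There $\|\nu\|=R\le2$, because $R$ only jumps downwards. So $\Psi$ and the integrand of its martingale part are bounded. Positivity of $\nu$ also gives $|Y_3|\le CY_2$. As a function of $(t,Y_2)$, the band width satisfies $\partial_t\Delta=O(1)$, $\partial_{Y_2}\Delta=O(h^3)$ and $\partial^2_{Y_2}\Delta=O(h)$.

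\emph{The drift of $\Psi$.} By (\ref{moments}) and (\ref{ident}), the first term has drift
\[
\frac{pF''(\bar Y)}{2\Delta}\big(Y_2-\bar YY_3\,\partial_{Y_2}\Delta\big)^2+O(1)
=(1+O(h^3))\frac{3\mu}h\frac{g^2}{\varphi(g)}(1-\bar Y^2)_++O(1).
\]
On the support of $\psi$, which for small $h$ contains only bonds, $\dot y=-s/(wh)+O(1)$. So by (\ref{state}) the second term has drift
\[
\frac{8\mu}h\,\nu(\psi'(y))+O(1)=\frac\mu h\big(12R-4g+8\nu(\chi(y))\big)+O(1).
\]
Also $\frac\gamma2h^{-10}Y_1^2=3\mu\,\varphi(g)^2\bar Y^2$. For all $g\ge0$ and all $\bar Y$,
\[
3(1-Ch^3)\frac{g^2}{\varphi(g)}(1-\bar Y^2)_++3\varphi(g)^2\bar Y^2-4g\ge-(1-Ch^3)^{-3}.
\]
This is clear for $g\le1/4$. For $g\ge1/4$ the left side is at least $3(1-Ch^3)g^{4/3}-4g$, whose minimum is the right side. Hence, for $t<\tau$,
\begin{equation}\label{drift}
h\cdot(\text{drift of }\Psi)+\frac\gamma2h^{-10}Y_1^2\ge11\mu-o(1)+8\mu\,\nu(\chi(y)).
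\end{equation}

\emph{The effect of trades.} The function $\Delta F(Y_1/\Delta)$ is $1$-Lipschitz in $Y_1$ and $Ch^3$-Lipschitz in $Y_2$. By self-financing, $d\eta(z)=d\eta(x)+v^*\eps\,dN$. So trades, including jumps, increase $\Psi$ by at most
\[
|d\eta|\big(px+(k^*-pv^*)|\psi(y)|\big)+Ch^3dN .
\]
Where $\psi=0$, the integrand is at most $k(x)$, since $p\le\bar p$. Where $y$ is bounded, $x=v^*+O(h)$ and the integrand equals
\[
k(x)-(k^*-pv^*)(1-|\psi(y)|)+O(h).
\]
Thus the increase is at most
\begin{equation}\label{trades}
(1+Ch)\,dN-c\,|d\eta|\big((1-|\psi(y)|)1_{\{|y|\le3\}}\big).
\end{equation}

The expected sum of the drift and the effect of trades over $[0,\tau]$ is $\E\Psi_\tau-\Psi_{0-}=O(1)$. So the expected drift is at most $C$ plus the expected \emph{decrease} of $\Psi$ due to trades. The bound (\ref{trades}) was obtained by taking absolute values, so it also bounds this decrease. Multiply by $h$, and use (\ref{drift}), (\ref{ap2}) and $\Q(\tau<T)\to0$.
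\end{proof}

\subsection{A ladder strategy}

\begin{lem}\label{upper}
There are long-only strategies with $\ell\le(11+o(1))h^{10}\int_0^T\mu_t\,dt$.
\end{lem}
\begin{proof}
We construct a plan and apply Lemma \ref{normalize}. Call a continuous process \emph{negligible} if its variation is $\preceq o(1/h)$, and write $\simeq$ for equality of differentials up to a negligible process. Put
\[
\delta=h^{7/4},\qquad\rho=h^{7/2},\qquad\Gamma=\frac{w^2h^2}3,\qquad\vartheta=\frac{4pv^*}{k^*-pv^*}\in(0,1].
\]
Here $\vartheta$ is the share of the hedging that will be done with roll-over trades. If $\vartheta<1$, then $p=\bar p$. Together with (\ref{ident}) this gives
\begin{equation}\label{theta}
\frac{\vartheta}{v^*}\,\frac\mu{p}=\frac{|s|}{2w},\qquad \frac{k^*\vartheta}{v^*}+(1-\vartheta)\bar p=5p .
\end{equation}
Assume for now that $s>0$.

\emph{Step 1: the hedge.} Let $\bar W=W-L$ be as in Lemma \ref{block}. Let $K=K^+-K^-$ be the regulator that keeps
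\[
\bar Y=(\Gamma\bar W-K)/(ah^5)
\]
in $[-1,1]$, where $K^\pm$ increases only when $\bar Y=\pm1$. Then $K=O(h^{15/4})=o(\rho)$. Moreover $d(\Gamma\bar W)=\Gamma\,dW+dA^0$ with $\Var A^0\preceq Ch^{1/4}$.

Let $\alpha_t$ be a fixed Lipschitz function. Apply It\^o's formula to $\alpha ah^5(1\pm\bar Y)^2/4$. Since $\Gamma^2/(4ah^5)=\mu/(ph)$, we get
\begin{equation}\label{local}
\int_0^t\alpha\,dK^\pm=\int_0^t\frac{\alpha\mu}{ph}\,dt'+\int_0^tO(h^2)\,dW+O(h^5)+\text{a negligible process}.
\end{equation}
Next apply It\^o's formula to $2a^2(ah^5/\Gamma)^2(\bar Y^4/12-\bar Y^2/6)$. The prefactor is $O(h^6)$, and the derivative in $\bar Y$ vanishes at $\pm1$. This gives
\begin{equation}\label{displ}
\frac\gamma2\int_0^Ta^2\bar Y^2dt\preceq\frac\gamma6\int_0^Ta^2dt+o(1)=\int_0^T\mu\,dt+o(1).
\end{equation}

\emph{Step 2: the ends of the ladder.} By (\ref{theta}) and (\ref{local}), the process
\[
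\int_0^t\frac\vartheta{v^*}\,dK^+-\int_0^t\frac s{2wh}\,dt'
\]
is the sum of a stochastic integral with integrand $O(h^2)$, a term $O(h^5)$ and a negligible process. Subtract the last of these. Subtract also the regulator that keeps the stochastic integral in $[-\rho,\rho]$, which is negligible by (\ref{reflect}). The result is a process $l^-=O(\rho)$ of finite variation.

Let $\bar x$ minimize $k(x)/x$. Take an interval $J_h\subset J$ of length $h$ containing $\bar x$, and let $\bar x_h$ be its midpoint. With $\rho_1=\rho v_0/v_1$, define
\[
H=\frac{\rho_1-(1-\vartheta)K}{\bar x_h},\qquad G=\frac{\rho+\rho_1+\vartheta K}{v^*},\qquad l^+=l^--G .
\]
Then $H,G,l^\pm=O(\rho)$, $H\ge0$ and $G-H\ge c\rho$. Furthermore
\begin{equation}\label{ends}
dl^-+\frac s{2wh}dt\simeq\frac\vartheta{v^*}dK^+,\qquad dl^++\frac s{2wh}dt\simeq\frac\vartheta{v^*}dK^- .
\end{equation}
Put $z^\pm=\rho\pm wh+2wh\,l^\pm$.

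\emph{Step 3: the plan.} Let $\kappa_t$ be the sum of three parts:
\begin{itemize}
\item a ladder, with density $1/(2wh)$ on $\{z^-\le z\le z^+\}$;
\item the mass $H$, spread uniformly on $J_h$;
\item the mass $G-H+\Xi/v^*$ in the bank account, where $\Xi=(1-G)wh(l^++l^-)-G\rho$.
\end{itemize}
The ladder has mass $1-G$ and first $z$-moment $\rho+\Xi$. The process $\Xi$ is $O(h\rho)$, and it is negligible because $\Var l^\pm$ and $\Var G$ are $\preceq C/h$. Hence $\kappa\ge0$, and
\begin{gather*}
\kappa(1)=1+\Xi/v^*,\qquad\kappa(z)=-K,\qquad\kappa(z^2)=\Gamma+O(\rho),\\
\kappa(|z|)=O(h),\qquad\kappa(|z|^3)=O(h^3).
\end{gather*}
Take the plan $\nu=e^{z\bar W}\kappa$. Expanding the exponential gives $R=1+o(1)$ and
\[
Y_1=-K+\Gamma\bar W+O(\rho\delta+h^3\delta^2)=ah^5\bar Y+O(h^{21/4}).
\]
By (\ref{displ}), $\frac\gamma2\int_0^TY_1^2dt\preceq(1+o(1))h^{10}\int_0^T\mu\,dt$.

\emph{Step 4: turnover.} In (\ref{blocktrades}), all terms other than $d\kappa$ have negligible total mass, since $\kappa(|z|)=O(h)$ and $\Var L\preceq Ch^{-7/4}$. The ladder contributes to $d\kappa$ the purchase $dl^++\frac s{2wh}dt$ at $z^+$, the sale $dl^-+\frac s{2wh}dt$ at $z^-$, and other trades of total mass $O(dt)$. The second part of $\kappa$ contributes $dH\simeq-(1-\vartheta)dK/\bar x_h$ on $J_h$, and a roll-over of mass $O(\rho/h)dt$. By (\ref{ends}) and (\ref{theta}), and up to a negligible process,
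\[
dN\le(1+o(1))\,5p\,(dK^++dK^-).
\]
So (\ref{local}) gives $\eps N_T\preceq(10+o(1))h^{10}\int_0^T\mu\,dt$.

Finally, $e^{z\bar W}=1+O(\delta)$ and $\int\|d\kappa\|\preceq C/h$. Hence $dI\simeq d\kappa(1)=d(\Xi/v^*)\simeq0$, and Lemma \ref{normalize} applies.

If $s<0$, replace $dK^+$ by $-dK^-$ in the definition of $l^-$. The right sides of (\ref{ends}) become $-\frac\vartheta{v^*}dK^-$ and $-\frac\vartheta{v^*}dK^+$, and nothing else changes.
\end{proof}

\subsection{Optimality of ladders}

\begin{theo}\label{ladder}
Under \textnormal{(A.1)--(A.3)},
\[
\lim_{\eps\to0}\eps^{-10/11}\Lambda^+(\eps)=11\int_0^T\mu_t\,dt .
\]
Let $q^\eps_t=\nu_t/R_t$ be the weights of any family of long-only strategies with $\ell/\Lambda^+(\eps)\to1$. Then, for every bounded continuous function $\zeta$,
\[
\int\zeta\Big(\frac{x-v_t^*}{w_t\,\eps^{1/11}}\Big)\,q^\eps_t(dx)\longrightarrow\frac12\int_{-1}^1\zeta(y)\,dy\qquad\text{in $dt\otimes\P$-measure.}
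\]
\end{theo}
\begin{proof}
The first assertion follows from Lemmas \ref{lower} and \ref{upper}. For an asymptotically optimal family, the last two terms in Lemma \ref{lower} tend to zero. By Lemma \ref{apriori}, we also have $h\E N_T\le C$ and $\E\int_0^\tau Y_1^2dt\le Ch^{10}$.

The limit is a probability measure on $(-1,1)$, so it suffices to consider $\zeta\in C_c^\infty(-1,1)$. We may assume $s>0$; otherwise replace $y$ by $-y$. Take $\zeta_0\in C_c^\infty(-3,3)$ equal to $1$ on $[-2,2]$. For $0\le r\le4$ put
\[
\Phi(r,y)=\zeta_0(y)\Big[\zeta(y+r)-\frac{1-y}2\,\zeta(r-1)\Big].
\]
Then $\Phi(0,\cdot)=\zeta$, $\Phi(4,\cdot)=0$ and $\Phi(r,\pm1)=0$. For $|y|\le2$,
\[
(\partial_r-\partial_y)\Phi=-\frac{1-y}2\,\zeta'(r-1)-\frac12\,\zeta(r-1),
\]
which is affine in $y$. For $|y|\ge2$ we have $1+|y|\le C\chi(y)$. Therefore
\[
\nu\big((\partial_r-\partial_y)\Phi\big)=-\tfrac12(\zeta'+\zeta)(r-1)+O\big(|R-1|+|Y_1|/h+\nu(\chi(y))\big).
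\]

Fix $t$ and put $\sigma=w_th/s_t$. On the event $\{t+4\sigma<\tau\}$, apply (\ref{state}) to $\Phi((t'-t)/\sigma,y)$ for $t'\in(t,t+4\sigma]$. On this window and on the support of $\Phi$ we have $\dot y=-1/\sigma+O(1)$. It follows that
\begin{multline*}
\Big|\nu_t(\zeta(y))-\frac12\int_{-1}^1\zeta\Big|\le\frac Ch\int_t^{t+4\sigma}\big(|R-1|+|Y_1|/h+\nu(\chi(y))\big)dt'\\
+Ch+\Big|\int_t^{t+4\sigma}\nu(z\Phi)\,dW\Big|+\int_{(t,t+4\sigma]}|d\eta|\big(\sup_r|\Phi(r,y)|\big).
\end{multline*}
Integrate with respect to $dt\otimes\Q$. Each $t'$ belongs to the windows of a set of $t$ of measure $O(h)$, so the first term tends to zero. So does the stochastic integral, whose integrand is $O(h)$ before $\tau$. For the last term, given $\delta>0$ we have
\[
\sup_r|\Phi(r,y)|\le\big(\delta+C_\delta(1-|\psi(y)|)\big)1_{\{|y|\le3\}} .
\]
Its integral is therefore at most $C\delta+o(1)$, and $\delta$ is arbitrary. Since $\Q(\tau<T)\to0$, $R=1+o(1)$ before $\tau$, and $\Q$ is equivalent to $\P$, the proof is complete.
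\end{proof}

\noindent In terms of times to maturity, the ladder is centred at $v^{-1}(v_t^*)$ and has length $2w_t\eps^{1/11}/b(v_t^*)$, to leading order.

\section{Portfolios with short sales}\label{signed}

Put $D_\eps=\log_2\log(1/\eps)$. We parametrize $J$ by
\[
x(\phi)=\frac{v_0+v_1}2-\frac{v_1-v_0}2\cos\phi ,
\]
and define $\phi_t\in(0,\pi)$ by $x(\phi_t)=v_t^*$. Let
\[
\omega_t=\frac1{x'(\phi_t)}=\frac1{\sqrt{(v_1-v_t^*)(v_t^*-v_0)}},\qquad\Upsilon=\int_0^Tk_t^*|s_t|\,\omega_t\,dt .
\]
In this section $0<\delta<1/2$ is fixed, and constants may depend on it. The integer $D$ is of order $D_\eps$, so any quantity $C^D$ is bounded by a power of $\log(1/\eps)$.

\subsection{Moments of a good portfolio}

We first show that a strategy with small loss acts on polynomials like the point mass at $v_t^*$.

\begin{lem}\label{cascade}
Let $D=\lfloor(1-\delta)D_\eps\rfloor$, and consider strategies with $\ell\le C\eps D_\eps$. Then $\Q(\sup_t\|\nu_t\|\le D^2)\to1$. Fix $C_0$, and let $Q_t$ be deterministic polynomials of degree at most $D$ with $|Q_t|\le C_0^D$ on $J$. Then
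\[
\int_0^T|\nu_t(Q_t)-Q_t(v_t^*)|\,dt\to0\qquad\text{in probability.}
\]
\end{lem}
\begin{proof}
By (\ref{ap1}), $\E N_T+\E\sup\|\nu\|\le CD$, which gives the first claim.

The Taylor coefficients of $Q_t$ at $v_t^*$ are bounded by $C^D$, and $|R-1|\le\eps^{1/8}$ before $\tau$. It therefore suffices to prove, for each fixed $C_1$, that $C_1^D\max_{1\le j\le D}\int_0^T|Y_j|dt\to0$ in probability.

For $j\le D$, both $\sup_t|Y_j|$ and the variation of the last two terms in (\ref{moments}) have expectation at most $C^D$. It\^o's formula for the convex $1$-Lipschitz function $(\alpha^2+Y_j^2)^{1/2}$ gives
\[
\E\int_0^TY_{j+1}^2\,1_{\{|Y_j|\le\alpha\}}\,dt\le C^D\alpha,\qquad\alpha>0 .
\]
Let $M=C_2^D$ and $\alpha_j=M\eps^{2^{-j-1}}$, so that $\alpha_j/\alpha_{j+1}^2=1/M$. By Lemma \ref{apriori}, the set $\{|Y_1|>\alpha_1\}$ has $dt\otimes\Q$-measure at most $C\eps^{1/8}$. By the last display, each set $\{|Y_j|\le\alpha_j,\ |Y_{j+1}|>\alpha_{j+1}\}$ has measure at most $C^D/M$. Thus, outside a set of measure at most $C\eps^{1/8}+DC^D/M$,
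\[
\max_{1\le j\le D}|Y_j|\le\alpha_D\le M\exp\big(-\tfrac12(\log(1/\eps))^\delta\big).
\]
This is smaller than any negative power of $\log(1/\eps)$. On the exceptional set use $|Y_j|\le C^D\sup\|\nu\|$, together with the first claim. It remains to take $C_2$ large in terms of $C_1$.
\end{proof}

\subsection{A signed ladder}

Consider the step function
\[
\mathcal K(y)=\frac4{\pi^2}\sum_{j\ge0}\frac{(-1)^j}{(2j+1)^2}\,1_{\{|y|\le(2j+1)\pi/2\}} .
\]
The series alternates, so $\mathcal K$ and its partial sums are bounded by $C/(1+y^2)$. The total variation of $\mathcal K$ is $\frac8{\pi^2}\sum_j(2j+1)^{-2}=1$. The Fourier series of the triangle wave gives
\begin{equation}\label{fourier}
\int_\R e^{i\alpha y}\mathcal K(y)\,dy=\frac8{\pi^2\alpha}\sum_{j\ge0}\frac{(-1)^j}{(2j+1)^2}\sin\frac{(2j+1)\pi\alpha}2=1,\qquad0<|\alpha|\le1,
\end{equation}
and by continuity the integral is also $1$ at $\alpha=0$. The derivative of $\mathcal K$ is the measure in the interpolation formula of \cite{Bo}.

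\begin{lem}\label{kernel}
Let $\kappa_t$ be the image under $\phi\mapsto x(\phi)$ of the measure
\[
\pi_t(\phi)\,d\phi=n\,\mathcal K(n(\phi-\phi_t))\,\frac{\sin^2\phi}{\sin^2\phi_t}\,d\phi\qquad\text{on }\R .
\]
Then $\|\kappa_t\|\le C$, and $\kappa_t(Q)=Q(v_t^*)$ for all polynomials of degree at most $n-2$. The increments at fixed maturity date are $d\kappa=\dot\kappa_t\,dt$, where
\[
|\dot\kappa_t|(f)\le n\big(|s_t|\,\omega_tf(v_t^*)+o(1)\big)\qquad\text{as }n\to\infty,
\]
uniformly in $t$ and in nonnegative $f$ from a bounded set of Lipschitz functions.
\end{lem}
\begin{proof}
The bound on $\|\kappa_t\|$ is clear. The function $Q(x(\phi))\sin^2\phi$ is a trigonometric polynomial of degree at most $n$, so (\ref{fourier}) gives the second claim.

The measure $\dot\kappa_t$ is the image of $\partial_t\pi_t-\partial_\phi(b\pi_t/x')$. There is no singularity or boundary term, because $\sin^2\phi/x'(\phi)$ is smooth. Let $\Pi$ be the distributional derivative of $\phi\mapsto\mathcal K(n(\phi-\phi_t))$. Then $|\Pi|$ is a probability measure that concentrates at $\phi_t$ as $n\to\infty$. Up to a measure of bounded mass, $\dot\kappa_t$ is the image of
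\[
-n\,\frac{\sin^2\phi}{\sin^2\phi_t}\Big(\dot\phi_t+\frac{b(x(\phi))}{x'(\phi)}\Big)\Pi(d\phi).
\]
The factor multiplying $-n\Pi$ is bounded and Lipschitz in $\phi$. At $\phi=\phi_t$ it equals $(\dot v_t^*+b(v_t^*))\omega_t=s_t\omega_t$.
\end{proof}

\subsection{The iterated logarithm law}

\begin{theo}\label{short}
Under \textnormal{(A.1)--(A.3)},
\[
\lim_{\eps\to0}\frac{\Lambda(\eps)}{\eps\log_2\log(1/\eps)}=\int_0^T\frac{k_t^*\,|s_t|}{\sqrt{(v_1-v_t^*)(v_t^*-v_0)}}\,dt .
\]
The limit is attained by strategies whose gross leverage $\|\nu_t\|/R_t$ is bounded uniformly in $\eps$.
\end{theo}
\begin{proof}
\emph{Lower bound.} We may restrict attention to strategies with $\ell\le C\eps D_\eps$. Let $D$ be as in Lemma \ref{cascade} and let $n=\lfloor(1-\delta)D\rfloor$. For a fixed integer $l$, put $\Sigma(\alpha)=\sin(n\alpha)\cos^{2l}(\alpha/2)$ and
\[
P_t(x)=k_t^*\Big(\frac x{v_t^*}\Big)^2\big[\Sigma(\phi-\phi_t)+\Sigma(-\phi-\phi_t)\big],\qquad x=x(\phi).
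\]
The bracket is an even trigonometric polynomial. Hence $P_t$ is a polynomial in $x$ of degree at most $n+l+2$, and $P_t(0)=P_t'(0)=0$.

As $l\to\infty$, the factor $\cos^{2l}(\alpha/2)$ tends to zero uniformly away from $2\pi\mathbb Z$. We can therefore fix $l$, independently of $n$ and $t$, so that
\begin{equation}\label{bern}
|P_t|\le(1+\delta)k\ \text{ on }J,\qquad P_t'(v_t^*)\ge(1-\delta)\,n\,k_t^*\omega_t-C .
\end{equation}
On $J$ we have $|\partial_tP_t|\le CD$ and, by Markov's inequality for polynomials, $|P_t'|\le CD^2$. Since $b$ is smooth on $J$, Jackson's theorem gives a polynomial $\tilde b$ of degree at most $\delta D/2$ with $|b-\tilde b|\le CD^{-5}$ on $J$. When $\sup\|\nu\|\le D^2$, it follows that $\nu((b-\tilde b)P_t')=o(1)$.

Apply Lemma \ref{cascade} to $\partial_tP_t-\tilde bP_t'$. In probability,
\begin{align*}
\int_0^T\nu_t(\partial_tP_t-bP_t')\,dt&=\int_0^T(\partial_tP_t-bP_t')(v_t^*)\,dt+o(1)\\
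&=\big[P_t(v_t^*)\big]_0^T-\int_0^Ts_tP_t'(v_t^*)\,dt+o(1).
\end{align*}
Apply the lemma also to $D^2zP_t$, which vanishes at $v_t^*$. As $|\nu(zP_t)|\le CD^2$ with probability tending to one, we get $\int_0^T\nu(zP_t)^2dt\to0$. Hence $\int_0^T\nu(zP_t)dW\to0$ in probability.

Now $\nu(P)=0$ before time $0$ and at time $T$, since no bonds are held then. Also $s$ has constant sign. So (\ref{state}) and (\ref{bern}) show that, with probability tending to one,
\[
(1+\delta)N_T\ge\Big|\int_{[0,T]}d\eta(P_t)\Big|\ge(1-\delta)\,n\,\Upsilon-C .
\]
Since $\ell\ge\eps\E N_T$ and $\delta$ is arbitrary, $\liminf\Lambda(\eps)/(\eps D_\eps)\ge\Upsilon$.

\medskip\noindent\emph{Upper bound: the main position.} Now let $D=\lceil D_\eps\rceil+2$ and $n=\lceil(1+\delta)D\rceil$. Take $\kappa$ from Lemma \ref{kernel}, let $\bar W$ be $W$ reflected in $[-1,1]$, and put $\nu^0=e^{z\bar W}\kappa$. By (\ref{blocktrades}) and Lemma \ref{kernel} with $f=ke^{z\bar W}$, the turnover of this plan is $\preceq n(\Upsilon+o(1))$.

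For $0\le j\le D$, its moments are $Y_j^0=1_{\{j=0\}}+\Phi_j(t,\bar W_t)$, where
\[
\Phi_j(t,y)=\sum_{i>n-2-j}\frac{y^i}{i!}\,\kappa_t(z^{i+j}).
\]
We have $|\kappa_t(z^i)|\le C^i$ and $|\frac d{dt}\kappa_t(z^i)|\le nC^i$ for $i\ge1$. So for $|y|\le1$, the functions $\Phi_j$, $\partial_t\Phi_j$, $\partial_y\Phi_j$ and $\partial_y^2\Phi_j$ are all bounded by
\[
\beta=C^D/(n-D-4)!\,.
\]
Since $n-D\ge\delta D$, we have $C_0^D\beta\to0$ for every $C_0$. By It\^o's formula, for $j<D$,
\[
dY_j^0=Y_{j+1}^0\,dW+dA_j^0,\qquad\Var A_j^0\preceq C\beta .
\]

\medskip\noindent\emph{Upper bound: the correction.} Split $[0,T]$ into a fixed number of intervals of length at most $(u_1-u_0)/2$. On each of them choose $D$ bonds that remain tradable, with equally spaced maturities spanning an interval of length $(u_1-u_0)/2$. Their volatilities satisfy $|x_i-x_j|\ge c|i-j|/D$. Hence the Lagrange interpolation polynomials for these nodes have coefficients at most $C^D$. This gives signed measures $e_t^0,\dots,e_t^{D-1}$ on these bonds with
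\[
e_t^i(z^j)=1_{\{i=j\}}\quad(0\le i,j<D),\qquad\|e_t^i\|\le C^D .
\]
We add a position $\nu^1$ in these bonds, and let $Y_j$ be the moments of $\nu=\nu^0+\nu^1$. Thus $\nu^1=\sum_{j<D}(Y_j-Y_j^0)e^j$. At the start of each interval choose $\nu^1$ so that $Y_j=1_{\{j=0\}}$ for $j<D$. Afterwards trade $-\sum_{j<D}e^j\,dA_j$, where $A_j$ is the regulator that keeps $|Y_j-1_{\{j=0\}}|\le\alpha_j$, with
\[
\alpha_0=\beta,\qquad\alpha_j=\beta\exp(1-2^{D-1-j})\quad(1\le j<D).
\]
By (\ref{moments}), this means that
\[
dY_j=Y_{j+1}\,dW+\nu^1(jz^{j-1}\dot z)\,dt+dA_j^0-dA_j,\qquad 0\le j<D,
\]
with $Y_D=Y_D^0+\nu^1(z^D)$. This is an equation with normal reflection in a box, whose coefficients are affine in $(Y_0,\dots,Y_{D-1})$. It has a unique solution by Picard iteration, because the Skorokhod map of a box is Lipschitz.

All $\alpha_j\le\beta$, so $\|\nu^1\|+|Y_D|\le C^D\beta$. Moreover $\alpha_{j+1}^2/\alpha_j\le3\beta$ for $j\le D-2$, and $Y_D^2/\alpha_{D-1}\le C^D\beta$. Hence (\ref{reflect}) gives $\Var A_j\preceq C^D\beta$ for all $j<D$. So the turnover of the correction is $\preceq C^D\beta=o(1)$. The same bound holds for $\Var I$, since $dI=dA_0^0-dA_0$.

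Finally $\|\nu\|\le C$ and $|R-1|\le\beta$. Since $2^{D-2}\ge\log(1/\eps)$, we also have $|Y_1|\le\alpha_1\le\eps$. Lemma \ref{normalize} now gives strategies with
\[
\ell\le(1+\delta+o(1))\,\eps D_\eps\Upsilon .
\]
Their leverage is at most $e^{\sup|z|}\sup_t\|\kappa_t\|+o(1)$, which has a bound independent of $\delta$. Letting $\delta\to0$ slowly with $\eps$ completes the proof.
\end{proof}

\section{A financial application}\label{example}

We return to the two interest rate models of \cite{A}, with constant $\Theta$ and a uniform half-spread $\eps$, so that $k=1$ on $J$. Then $p_t=1/\max(5v_t^*,v_1)$.

\medskip\noindent In the Ho--Lee model $v(u)=\sigma u$. The target time to maturity is
\[
u_t^*=\frac\Theta{\gamma\sigma}+\Big(1-\frac1\gamma\Big)(T-t),
\]
and $s_t=\sigma/\gamma$, so (A.3) always holds. Assume that $u_0<u_t^*<u_1$ for all $t$. With short sales, Theorem \ref{short} gives
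\[
\Lambda(\eps)\sim\frac{\eps\log_2\log(1/\eps)}\gamma\int_0^T\frac{dt}{\sqrt{(u_1-u_t^*)(u_t^*-u_0)}} .
\]
Suppose in addition that $u_1\le5u_t^*$ for all $t$. Then Theorem \ref{ladder} gives the length $\mathsf L_t$ of the optimal ladder and the long-only loss as
\[
\mathsf L_t=\bigg(\frac{2^{13}\,3^5\,(u_t^*)^2\,\eps}{5\,\gamma^4\sigma^6}\bigg)^{1/11},\qquad
\Lambda^+(\eps)\sim\frac{11\,\eps}{5\gamma}\int_0^T\frac{dt}{\mathsf L_t}.
\]
In this case $\vartheta=1$, and the strategy of Lemma \ref{upper} is, to leading order, a simple rule. Hold the ladder and a small cash buffer. When the exposure reaches the top of its band, sell the shortest bonds of the ladder for cash. When it reaches the bottom, use cash to buy bonds at the long end of the ladder. The same trades both hedge the exposure and roll the ladder.

\medskip\noindent In the Hull--White model $v(u)=\sigma(1-e^{-\alpha u})/\alpha$ and $b(x)=\sigma-\alpha x$. A direct calculation gives
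\[
s_t=(\sigma-\alpha\Theta)/\gamma .
\]
So under (A.2) both theorems apply whenever $\Theta\ne\sigma/\alpha$. If $\Theta=\sigma/\alpha$, the frictionless optimum is to buy and hold one bond, and the loss is $O(\eps)$.

\begin{remark}
The quantities $\eps^{1/11}$ and $1/\log\log(1/\eps)$ tend to zero very slowly. The formulas above are limit theorems, and we make no claim about their accuracy at market spreads. The proofs use that there is a single factor and that the target $v_t^*$ has finite variation. They do not cover several factors or a diffusive market price of risk.
\end{remark}

\end{document}
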